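\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{An Exact Threshold for Poor Local Minima\\ in Deep Networks with Noisy Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how many training samples a deep network can take before poor differentiable local minima can appear, when its activations are multiplied by fixed noise. Let $\omega$ be the largest number of weights no two of which lie on a common path. For leaky ReLU networks on any acyclic graph with one output, the squared loss, and data without zero entries, we prove the following about points where no unit is at its kink: 1) with at most $\omega$ samples and for almost every noise, every local minimum is global; 2) under the same conditions, every other critical point has a direction of negative curvature; and 3) with $\omega+1$ samples, there are labels and an open set of noise values for which exponentially many activation regions contain poor local minima. The activation pattern depends on the weights and the inputs, and the output is not averaged. The results settle the multilayer case left open by Soudry and Carmon (2016), and show that the total number of parameters does not determine the threshold. We extend the guarantee to ReLU, to several outputs and to other convex losses. For fully connected networks whose gates do not depend on the weights, the same threshold governs all local minima without exception.
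\end{abstract}

\section{Introduction}
The loss of a deep network is not convex, yet local search often drives it to zero. \citet{kawaguchi} gave an explanation for deep \emph{linear} networks: all their local minima are global, although depth creates saddle points without negative curvature. He transferred this to nonlinear networks under two assumptions from \citet{choro-a,choro-b}, namely that all paths are active with the same probability, and that their activity is independent of the inputs and weights. He asked for a theory without these assumptions, and anticipated that the answer would depend on the activation mechanism and the architecture. Some hypothesis has to replace them, because piecewise linear networks have poor local minima at every width \citep{yun,he}. \citet{soudry} proposed a mild one: multiply the activations by fixed noise, which may be arbitrarily small. They obtained a guarantee for one hidden layer, but their argument covers deeper networks only when the lower layers are frozen.

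We solve this problem for all depths and all architectures with one output, with every weight trained. The answer is a combinatorial invariant $\omega$ of the network graph, which has two descriptions by the theorem of \citet{dilworth}. It is the size of the largest set of weights in which the output is jointly affine, once the activation pattern is fixed. It is also the least number of paths that cover all weights. The first description rules out poor differentiable local minima up to $\omega$ samples, and the second produces them with one sample more. In particular, a fully connected network of width $n$ can take $n^2$ samples.

\section{Deep linear networks with random gates}
We begin with gates that do not depend on the weights. The loss is then a polynomial, and we can describe all of its local minima.

\subsection{Model and notation}
An \emph{architecture} is a finite directed acyclic graph without multiple edges, with edge set $E\neq\emptyset$ and a single sink $o$, the output. Its sources are the \emph{input units}, and the remaining $N$ vertices are the \emph{hidden units}. A \emph{path} always runs from an input unit to $o$. The weights are $W=(w_{uv})_{(u,v)\in E}$.

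There are $m$ samples. Sample $i$ has inputs $x_{iu}$, a label $y_i$, and a real \emph{gate} $\xi_{iv}$ for each unit $v\ne o$. The gates stay fixed during training. The network computes
\begin{equation}\label{eq:model}
a_{iu}=\xi_{iu}x_{iu}\ \ (u\text{ input}),\qquad
z_{iv}=\sum_{(u,v)\in E}w_{uv}a_{iu},\qquad
a_{iv}=\xi_{iv}\,\sigma(z_{iv})\ \ (v\text{ hidden}),
\end{equation}
and outputs $f_i=z_{io}$. Biases are edges from an input unit with $x_{iu}=1$. The squared loss is $\cL=\frac12\sum_i(f_i-y_i)^2$. A local minimum is \emph{poor} if it is not global. A \emph{second-order point} is a $W$ at which the gradient vanishes and the Hessian is positive semidefinite.

``Almost every $\xi$'' refers to Lebesgue measure. Such a statement holds with probability one whenever the gates have a joint density, for example when $\xi_{iv}\sim\mathcal N(1,\epsilon^2)$ independently, for any $\epsilon>0$.

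A set of edges is an \emph{antichain} if no path contains two of them. The \emph{edge width} $\omega$ is the largest size of an antichain. A \emph{fully connected} network has layers $0,\dots,H$ of widths $d_0,\dots,d_H$ followed by the output, all edges between consecutive layers, and no other edges. For such a network (see Appendix~\ref{app:discussion}),
\[
\omega=\max_{1\le l\le H}d_{l-1}d_l .
\]

In this section $\sigma(z)=z$. Writing $w(\pi)$ and $\xi_i(\pi)$ for the products of the weights and of the gates along a path $\pi$ that starts at $u(\pi)$, we have
\begin{equation}\label{eq:paths}
f_i=\sum_\pi x_{iu(\pi)}\,\xi_i(\pi)\,w(\pi).
\end{equation}

\subsection{Background}
Equation \eqref{eq:paths}, with Bernoulli variables $\xi_i(\pi)$, is the path model of \citet{choro-a}. Its average is well understood.

\begin{proposition}[\citealp{kawaguchi}]\label{prop:kawaguchi}
Consider a fully connected network in which every $\xi_i(\pi)$ has mean $\rho>0$ and is independent of the inputs and weights. Then $\frac12\sum_i(\rho^{-1}\mathbb E f_i-y_i)^2$ is the loss of a deep linear network. For nondegenerate data it has no poor local minimum, and for $H\ge2$ it has second-order points that are saddle points.
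\end{proposition}

The linear theory has since been extended to other losses \citep{laurent-a} and to a classification of the saddle points \citep{achour}. However, $\mathbb Ef_i$ is one linear function of the input, shared by all samples, so the averaged model cannot fit general labels on more than $d_0$ samples. Without the average, each sample sees its own linear network. Models of this kind have been used as proxies for ReLU networks \citep{fiat,saxe}.

\subsection{Results}
\begin{theorem}[Loss surface of gated linear networks]\label{thm:linear}
Consider a fully connected network with $H\ge2$, $d_0,\dots,d_H\ge2$, $\sigma(z)=z$ and the squared loss. Fix any inputs with all $x_{iu}\ne0$.
\begin{enumerate}
\item If $m\le\omega$, then for any nonzero labels and almost every $\xi$, zero loss is attained and every local minimum has zero loss.
\item If $m>\omega$, there are nonzero labels and a nonempty open set of $\xi$ for which a poor local minimum exists.
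\end{enumerate}
\end{theorem}

For continuous gates, the absence of poor local minima in Proposition~\ref{prop:kawaguchi} therefore survives the removal of the average exactly when some layer has at least as many weights as there are samples. Part (i) places no rank or nondegeneracy condition on the local minimum.

\section{Deep nonlinear neural networks}
We now let the activation pattern depend on the weights and inputs, and allow any architecture.

\subsection{Model}
In \eqref{eq:model}, take $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha\le1$. This is the ReLU for $\alpha=0$ and a leaky ReLU for $0<\alpha<1$. The gates now play the role of noise, and $\xi\equiv1$ gives the ordinary network.

We call $W$ \emph{regular} if $z_{iv}\ne0$ for every sample $i$ and hidden unit $v$. Regular local minima are what we mean by differentiable local minima. The signs of these $z_{iv}$ form the \emph{activation pattern}. A unit $v\ne o$ is \emph{active} on sample $i$ if $a_{iv}\ne0$. Let $E_i$ be the set of edges that lie on a path all of whose units other than $o$ are active on sample $i$.

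We also allow losses $\cL=\sum_i\ell_i(f_i)$ with each $\ell_i$ convex and real analytic. Sample $i$ is \emph{fitted} if $f_i$ minimizes $\ell_i$. We write $I$ for the set of samples that are not fitted.

\subsection{Background}
The closest earlier result concerns the same model. It is stated for almost every input, which is equivalent to putting gates on the input units.

\begin{proposition}[\citealp{soudry}, Theorems 4 and 5]\label{prop:soudry}
Consider a fully connected leaky ReLU network with the squared loss.
\begin{enumerate}
\item If $H=1$ and $m\le d_0d_1$, then for almost all inputs and gates, every differentiable local minimum has zero loss.
\item If $H\ge2$ and $m\le d_{H-1}d_H$, the same holds for the loss as a function of the last two weight matrices, for almost every fixed value of the others.
\end{enumerate}
\end{proposition}

Part (ii) does not constrain the local minima of the full loss, since their lower layers may lie in the exceptional set. Soudry and Carmon argued informally that the Hessian should force the error to be small. They also suggested that having more parameters than samples should typically suffice, and proposed several outputs and other losses as open directions. \citet{geiger} developed a related Hessian count for the squared hinge loss, under a hypothesis on the spectrum.

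Other guarantees for deep nonlinear networks need a layer with about $m$ units. This includes the results of \citet{nguyen} for smooth activations and of \citet{karhadkar} for most ReLU activation patterns. \citet{khk} give a formula for the loss at differentiable local minima of narrower networks, and leave an a priori guarantee open in general. We know of no earlier guarantee for deep networks that comes with a matching converse.

\subsection{Results}
The basic result is an inequality that holds for any number of samples.

\begin{theorem}[Counting the unfitted samples]\label{thm:count}
Fix any architecture, any $\alpha\in[0,1]$, any inputs, and losses with $\ell_i'(0)\ne0$ for all $i$. For almost every $\xi$, the following holds at every regular second-order point. If $I\ne\emptyset$, then every antichain contained in $\bigcup_{i\in I}E_i$ has fewer than $|I|$ edges.
\end{theorem}

For the squared loss, the condition $\ell_i'(0)\ne0$ says that $y_i\ne0$. For leaky ReLU, the inequality gives the exact threshold.

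\begin{theorem}[Loss surface of deep nonlinear networks]\label{thm:main}
Fix any architecture with $N\ge1$ hidden units, any $\alpha\in(0,1)$, the squared loss, and any inputs with all $x_{iu}\ne0$.
\begin{enumerate}
\item If $m\le\omega$, then for any nonzero labels and almost every $\xi$, every regular critical point either has zero loss or has a Hessian with a negative eigenvalue. In particular, every regular local minimum is global.
\item If $m>\omega$, there are nonzero labels and a nonempty open set of $\xi$ for which there are poor regular local minima with at least $2^N-1$ different activation patterns.
\end{enumerate}
\end{theorem}

Part (i) also excludes, at regular points, the saddle points without negative curvature that occur in deep linear networks. The two parts together show how the architecture matters. With $n$ inputs and $H$ hidden layers of width $n$, we have:
\begin{center}
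\begin{tabular}{ll}
\hline
Architecture & Threshold $\omega$\\
\hline
fully connected & $n^2$\\
fully connected, with biases added & $n^2+nH+1$\\
every layer connected to all earlier layers & at least $n^2\lfloor (H+1)^2/4\rfloor$\\
\hline
\end{tabular}
\end{center}
With biases, a network of constant width reaches any threshold by growing deeper. Without biases or skip connections, depth does not raise the threshold at all. Hence no lower bound on the total number of parameters can give a guarantee for almost every noise.

\begin{corollary}[ReLU and the hinge loss]\label{cor}
For almost every $\xi$:
\begin{enumerate}
\item Consider a regular second-order point of a fully connected ReLU network, with losses as in Theorem~\ref{thm:count}. If a sample has $k_l\ge1$ active units in layer $l$ for $l=0,\dots,H$, and $\max_l k_{l-1}k_l\ge m$, then it is fitted.
\item Consider the networks and inputs of Theorem~\ref{thm:main} with $y_i=\pm1$ and the loss $\frac12\sum_i\max(0,1-y_if_i)^2$. For any $m$, the number of samples with $y_if_i<1$ at a regular local minimum is either $0$ or greater than $\omega$.
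\end{enumerate}
\end{corollary}

Part (ii) establishes, in this model, a jump in the number of violated margins of the kind observed by \citet{geiger}. Finally, we replace the output by $d_y$ units without gates, so that $f_i\in\R^{d_y}$.

\begin{theorem}[Several outputs]\label{thm:vector}
Consider a fully connected network with $d_y$ outputs, $\alpha\in(0,1]$, all $x_{iu}\ne0$, and any convex analytic losses $\ell_i:\R^{d_y}\to\R$. Suppose that for some $l\in\{1,\dots,H\}$,
\[
d_{l-1}d_l\ge m\,d_y\qquad\text{and}\qquad d_l,\dots,d_H\ge d_y .
\]
Then for almost every $\xi$, every regular second-order point fits all samples.
\end{theorem}

The case $d_y=1$, $l=H$ is Proposition~\ref{prop:soudry}(ii) with all layers trained, under the same condition on the widths and for arbitrary labels.

\section{Proof idea and important lemmas}
The proof of Proposition~\ref{prop:soudry} shows that the Jacobian of one layer has rank $m$. In a deep network this Jacobian depends on the other layers, which can make it singular. We allow it to be singular and use its kernel. A kernel vector is a direction of zero curvature, and at a second-order point such a direction lies in the kernel of the Hessian. This observation underlies Lemma 4.4 of \citet{kawaguchi} and is close to the multilinear analysis of \citet{laurent-b}.

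The new step is to differentiate with respect to the gates as well. For almost every $\xi$, the same direction lies in the kernel of the \emph{joint} Hessian in weights and gates. A derivative with respect to a weight is a sum over samples, whose terms can cancel. A derivative with respect to a gate involves one sample and one unit. The joint Hessian therefore gives a separate equation for each sample and unit. Sard's theorem has long been used to obtain generic optimality conditions \citep{spingarn}. Our version is formulated so that it does not require critical points to be isolated.

\subsection{Notations}
Near a regular point, $\sigma(z_{iv})=s_{iv}z_{iv}$ with constant slopes $s_{iv}\in\{1,\alpha\}$. For each of the finitely many choices of slopes, this formula defines a \emph{fixed-slope network}, whose loss is analytic in all of $(\xi,W)$. When $\alpha=1$, it equals the original network everywhere. In a fixed-slope network, define the backpropagated quantities
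\[
r_i=\delta_{io}=\ell_i'(f_i),\qquad
\beta_{iu}=\sum_{(u,v)\in E}w_{uv}\delta_{iv},\qquad
\delta_{iv}=\xi_{iv}s_{iv}\beta_{iv}\ \ (v\text{ hidden}).
\]
Then $I=\{i:r_i\ne0\}$, and
\begin{equation}\label{eq:grad}
\frac{\partial\cL}{\partial w_{uv}}=\sum_i a_{iu}\delta_{iv},
\qquad
\xi_{iv}\frac{\partial\cL}{\partial\xi_{iv}}=a_{iv}\beta_{iv}.
\end{equation}
In a fully connected network, $a_i^k$ and $\delta_i^k$ denote the vectors of these quantities in layer $k$, and $\delta_i^{H+1}=r_i$.

Let $D_\zeta$ be the derivative along a direction $\zeta$ in the joint space of $(\xi,W)$. At a given point, $\zeta$ is \emph{admissible} if it changes only weights and those gates $\xi_k$ for which $\partial\cL/\partial\xi_k=0$. It is \emph{flat} if it is admissible and $D_\zeta^2\cL=0$.

\subsection{Lemmas}\label{sec:lemmas}
The proofs of the following lemmas are in Appendix~\ref{app:lemmas}.

\begin{lemma}[Flat directions]\label{lem:flat}
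Let $\cL(\xi,W)$ be any real analytic function on $\R^p\times\R^q$. For almost every $\xi$, at every second-order point $W$ of $\cL(\xi,\cdot)$, every flat direction $\zeta$ satisfies
\[
D_\zeta\nabla_W\cL=0\qquad\text{and}\qquad D_\zeta\nabla_\xi\cL=0 .
\]
\end{lemma}

Call $\xi$ \emph{typical} if it has no zero entry and this conclusion holds for every choice of slopes. Almost every $\xi$ is typical. In the next two lemmas, $\xi$ is typical and $W$ is a second-order point of a fixed-slope network with one output.

\begin{lemma}[No cancellation]\label{lem:cancel}
Suppose that $(u,v)\in E$ and $a_{iu}\delta_{iv}\ne0$. Then $\beta_{iu}\ne0$, and if $v$ is hidden, $a_{iv}\ne0$.
\end{lemma}

\begin{lemma}[Unused edge]\label{lem:unused}
Suppose that $\ell_i'(0)\ne0$ for all $i$ and that $I\ne\emptyset$. Every antichain $A$ with $|A|\ge|I|$ contains an edge $(u,v)$ such that $a_{iu}\delta_{iv}=0$ for all $i$.
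\end{lemma}

The last two lemmas serve the converse. Write positive weights as $w_e=\exp(t_e)$, and let $\mathcal T\subseteq\R^E$ be the span of the indicator vectors $\mathbf 1_\pi$ of the paths. Since $w(\pi)=\exp\langle t,\mathbf 1_\pi\rangle$, the path products depend only on the orthogonal projection of $t$ onto $\mathcal T$.

\begin{lemma}[Path covers]\label{lem:cover}
There are $\omega$ paths that cover $E$. If $\pi_1,\dots,\pi_k$ cover $E$ and $c,C>0$, then
\[
\{t\in\mathcal T:\ w(\pi_i)\ge c\text{ for all }i,\ \ w(\pi)\le C\text{ for all paths }\pi\}
\]
is compact.
\end{lemma}

\begin{lemma}[Selecting a path]\label{lem:select}
For any path $\pi^*$ and $M>0$, there are positive numbers $(\gamma_v)_{v\ne o}$ whose product along $\pi^*$ is $M$ and whose products along all other paths are as small as desired.
\end{lemma}

\subsection{Proof sketches of theorems}
\subsubsection{Absence of poor local minima}
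Applied backwards along an active path of an unfitted sample $i$, Lemma~\ref{lem:cancel} gives $a_{iu}\delta_{iv}\ne0$ on each edge of the path. Lemma~\ref{lem:unused} then gives Theorem~\ref{thm:count} and Theorem~\ref{thm:main}(i). With several outputs, $\beta_{iv}$ can vanish at up to $d_y-1$ units of a layer. The gates of those units are then admissible, and counting them together with the weights gives Theorem~\ref{thm:vector}. For Theorem~\ref{thm:linear}(i), we must also treat vanishing activations. As in \citet{kawaguchi}, we do so by perturbations that leave the loss unchanged.

\subsubsection{Existence of poor local minima}
Choose the gates so that each of the first $m-1$ samples sees essentially one path of a cover, while the last sample sees all paths. Among positive weights that fit the first $m-1$ samples, the last output attains a minimum, by Lemma~\ref{lem:cover}. A label below that minimum traps the weights at positive loss. Changing the signs of some weights lowers the last output further, so the trap is not a global minimum.

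\section{Conclusion}
Under generic multiplicative noise, the number of samples that a leaky ReLU network can take without poor regular local minima is exactly its edge width. Up to that number, every regular critical point with positive loss has a direction of negative curvature. Neither conclusion assumes that the activation pattern is independent of the weights or the data.

Three limitations remain. For $\alpha<1$ the results concern regular points, and poor local minima can occur at the kinks (Appendix~\ref{app:discussion}). The results give no lower bound on the size of the negative eigenvalue, and hence no training time. Finally, the open sets in the converse have positive but possibly very small probability under Gaussian noise, so a guarantee with high probability may extend beyond $\omega$.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs of the lemmas in Section~\ref{sec:lemmas}}\label{app:lemmas}

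\subsection{Proof of Lemma~\ref{lem:flat}}
For $Z\subseteq\{1,\dots,p\}$, let
\[
C_Z=\{(\xi,W):\ \nabla_W\cL=0,\ \ \partial\cL/\partial\xi_k=0\text{ for all }k\in Z\}.
\]
A real analytic set is a countable union of analytic submanifolds \citep[Section 2]{bierstone}. Fix such a decomposition of each $C_Z$. By Sard's theorem, almost every $\xi$ is a regular value of the projection $(\xi,W)\mapsto\xi$ restricted to each of these submanifolds.

Fix such a $\xi$ and a second-order point $W$. Let $Z$ be the set of $k$ with $\partial\cL/\partial\xi_k=0$ at $(\xi,W)$. Choose a submanifold in the decomposition of $C_Z$ that contains $(\xi,W)$, and let $T$ be its tangent space there. Let $\mathcal A$ be the space of admissible directions, $\mathcal W\subseteq\mathcal A$ the space of directions that change only weights, and $Q$ the joint Hessian, viewed as a bilinear form. Then
\[
T+\mathcal W=\R^p\times\R^q,\qquad Q(T,\mathcal A)=0 .
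\]
The first identity holds because $\xi$ is a regular value. The second follows by differentiating the equations of $C_Z$ along $T$.

Write any $\zeta\in\mathcal A$ as $\tau+\Delta$ with $\tau\in T$ and $\Delta\in\mathcal W$. Then $\tau\in\mathcal A$, so $Q(\zeta,\zeta)=Q(\Delta,\Delta)\ge0$. Thus $Q$ is positive semidefinite on $\mathcal A$. If $\zeta$ is flat, the Cauchy--Schwarz inequality gives $Q(\zeta,\mathcal A)=0$. We also have $Q(\zeta,T)=0$, and $T+\mathcal A$ is the whole space. Hence $Q(\zeta,\cdot)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}
Since $\delta_{iv}\ne0$, we have $r_i\ne0$. Suppose that $\beta_{iu}=r_i\,\partial f_i/\partial a_{iu}$ vanishes. Then $f_i$ is affine in $\xi_{iu}$ with slope zero, so the coordinate direction of $\xi_{iu}$ is flat. Along this direction no $\delta_{jv}$ changes, because it depends only on $r_j$ and on parameters at or after $v$. By \eqref{eq:grad}, the derivative of $\partial\cL/\partial w_{uv}$ along it is $a_{iu}\delta_{iv}/\xi_{iu}\ne0$. This contradicts Lemma~\ref{lem:flat}.

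Now suppose that $v$ is hidden and $a_{iv}=0$. Changing $\xi_{iv}$ changes no activation, so this direction is flat. The derivative of $\partial\cL/\partial w_{uv}=\sum_ja_{ju}\xi_{jv}s_{jv}\beta_{jv}$ along it is $a_{iu}\delta_{iv}/\xi_{iv}\ne0$, again a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:unused}}
Let $K$ be the space of weight directions $\Delta$ that are supported on $A$ and satisfy $D_\Delta f_i=0$ for all $i\in I$. These $|I|$ equations are linearly dependent, since $\sum_{i\in I}r_iD_\Delta f_i=D_\Delta\cL=0$ for every $\Delta$. As $|A|\ge|I|$, we have $K\ne\{0\}$.

\emph{Step 1.} We claim that every $\Delta\in K$ satisfies
\begin{equation}\label{eq:rigid}
D_\Delta(a_{iv}\beta_{iv})=0\qquad\text{for all }i\in I\text{ and }v\ne o .
\end{equation}
Let $j\notin I$. All gates of sample $j$ are admissible, and $f_j\ne0$ because $\ell_j'(0)\ne0$. Multiplying the input gates of sample $j$ by a common factor multiplies $f_j$ by that factor. We can therefore add to $\Delta$ a change of these gates, for each $j\notin I$, and obtain an admissible $\zeta$ with $D_\zeta f_j=0$ for all $m$ samples. For $i\in I$, the output $f_i$ is affine along $\zeta$, because no path contains two edges of $A$. Hence
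\[
D_\zeta^2\cL=\sum_i\ell_i''(f_i)(D_\zeta f_i)^2+\sum_{i\in I}r_iD_\zeta^2f_i=0 .
\]
So $\zeta$ is flat. It changes no gate of a sample in $I$, so Lemma~\ref{lem:flat} and \eqref{eq:grad} give \eqref{eq:rigid}.

\emph{Step 2.} Fix a topological order of the units and a nonzero $\Delta\in K$. Let $v$ be the first unit that is the head of an edge in the support of $\Delta$. Let $\Delta'\ne0$ be the restriction of $\Delta$ to the edges entering $v$. We claim that $\Delta'\in K$.

If $v=o$, then $\Delta'=\Delta$. Otherwise, let $i\in I$. We have $D_\Delta\beta_{iv}=0$, because $D_\Delta r_i=0$ and no edge of the antichain $A$ can be reached from $v$. By the choice of $v$, the activations of the parents of $v$ do not change along $\Delta$. So \eqref{eq:rigid} gives
\[
0=\beta_{iv}D_\Delta a_{iv}=\delta_{iv}\sum_u\Delta_{uv}a_{iu}=r_iD_{\Delta'}f_i,
\]
which proves the claim.

\emph{Step 3.} Let $u$ be the last unit with $\Delta'_{uv}\ne0$, and let $i\in I$. Along $\Delta'$, the activation $a_{iu}$ does not change. Neither does $\delta_{iv'}$ for any child $v'$ of $u$, since it depends only on $r_i$ and on edges whose tails come after $u$. Thus $D_{\Delta'}\beta_{iu}=\Delta'_{uv}\delta_{iv}$. Applying \eqref{eq:rigid} to $\Delta'$ at the unit $u$ gives $a_{iu}\delta_{iv}=0$. For $i\notin I$ this holds because $\delta_{iv}=0$. \qed

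\subsection{Proof of Lemma~\ref{lem:cover}}
Order the edges by declaring $e\prec e'$ if some path contains $e$ before $e'$. This is a partial order, and each of its chains lies on a path. By the theorem of \citet{dilworth}, a finite partially ordered set whose largest antichain has $\omega$ elements is a union of $\omega$ chains. This gives the cover.

For any path $\pi$, the vector $\sum_{i=1}^k\mathbf 1_{\pi_i}-\mathbf 1_\pi$ is a nonnegative integer flow of value $k-1$ from the inputs to $o$. The graph is acyclic, so this flow is a sum of $k-1$ paths. On the set in the statement we therefore have $c^k\le w(\pi)C^{k-1}$. Each $\langle t,\mathbf 1_\pi\rangle$ is thus bounded above and below. Since the vectors $\mathbf 1_\pi$ span $\mathcal T$, the set is bounded. It is also closed. \qed

\subsection{Proof of Lemma~\ref{lem:select}}
Let $\pi^*$ have $k$ hidden units. Assign $\lambda$ to each of them, $M\lambda^{-k}$ to its input unit, and $\epsilon$ to all other units. A different path that uses only units of $\pi^*$ starts at the same input and omits a hidden unit, so for $\lambda\ge1$ its product is at most $M/\lambda$. Every remaining path has a factor $\epsilon$. Choose $\lambda$ large and then $\epsilon$ small. \qed

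\section{Proofs of the results for nonlinear networks}

\subsection{Proof of Theorem~\ref{thm:count} and Theorem~\ref{thm:main}(i)}
Let $\xi$ be typical and $W$ a regular second-order point. Then $W$ is a second-order point of the corresponding fixed-slope network. Let $i\in I$, and traverse an active path of sample $i$ backwards, starting from $\delta_{io}=r_i\ne0$. If $(u,v)$ is on the path and $\delta_{iv}\ne0$, then $a_{iu}\delta_{iv}\ne0$, and Lemma~\ref{lem:cancel} gives $\beta_{iu}\ne0$. If $u$ is hidden, then $s_{iu}\ne0$ because $u$ is active, so $\delta_{iu}\ne0$.

Thus $a_{iu}\delta_{iv}\ne0$ for every $(u,v)\in E_i$. By Lemma~\ref{lem:unused}, no antichain in $\bigcup_{i\in I}E_i$ has $|I|$ or more edges. This proves Theorem~\ref{thm:count}.

Under the assumptions of Theorem~\ref{thm:main}, all units are active at a regular point, so $E_i=E$. A regular second-order point with $I\ne\emptyset$ would give $\omega<|I|\le m$. This proves Theorem~\ref{thm:main}(i). \qed

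\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:converse}
Since $m-1\ge\omega$, we can choose paths $\pi_1,\dots,\pi_{m-1}$ that cover $E$, of which $\omega$ are distinct. We use gates in the open set where $\xi_{iv}>0$ at all hidden units, and where the products $\xi_{iu}x_{iu}$ at the input units are negative for $i<m$ and positive for $i=m$.

\emph{Step 1: a family of activation regions.} Let $F$ be a set of hidden units. Starting from the positive weights $w=\exp(t)$, multiply the incoming weights of each $v\in F$ by $-1$ and its outgoing weights by $-\alpha$. Call the result $W^F(t)$. The map $t\mapsto W^F(t)$ is a diffeomorphism from $\R^E$ onto an open orthant.

The operation has the same effect on the output as keeping the weights $w$ and replacing $\sigma(z)$ by $-\alpha\sigma(-z)$ at the units of $F$. This function equals $\alpha z$ for $z<0$ and $\alpha^2z$ for $z>0$. In this equivalent network, all pre-activations are negative for $i<m$ and positive for $i=m$. Hence $W^F(t)$ is regular, and in the actual network $z_{mv}<0$ exactly for the hidden units $v\in F$. Different sets $F$ therefore give different activation patterns. The outputs are
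\[
f_i=-\sum_\pi c_{i\pi}w(\pi)\quad(i<m),\qquad
f_m=\sum_\pi c_{m\pi}\,\alpha^{2|\pi\cap F|}\,w(\pi).
\]
Here $|\pi\cap F|$ counts the units of $F$ on $\pi$. The coefficient $c_{i\pi}$ is a product along $\pi$, with factor $|\xi_{iu}x_{iu}|$ at the input unit, and with factor $\alpha\xi_{iv}$ (for $i<m$) or $\xi_{mv}$ (for $i=m$) at each hidden unit. These factors can be any positive numbers.

\emph{Step 2: a limiting loss.} Put
\[
p_F(t)=\sum_\pi\alpha^{2|\pi\cap F|}w(\pi),\qquad
\mu_F=\min\{p_F(t):t\in\mathcal T,\ w(\pi_i)=1\text{ for all }i<m\}.
\]
The point $t=0$ is feasible, and the minimum is attained by Lemma~\ref{lem:cover}. Let $F^*$ be the set of all hidden units. For $F\ne F^*$ we have $p_F>p_{F^*}$ everywhere, and so $\mu_F>\mu_{F^*}$. Take the labels $y_i=-M$ for $i<m$ and $y_m=\mu_{F^*}$, and define
\[
\Lambda_F(t)=\frac{M^2}{2}\sum_{i<m}\bigl(w(\pi_i)-1\bigr)^2+\frac12\bigl(p_F(t)-y_m\bigr)^2 .
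\]
The value $\Lambda_F(0)$ does not depend on $M$. Choose $M$ with $M^2/8>1+\max_F\Lambda_F(0)$. On the set
\[
K_F=\{t\in\mathcal T:\Lambda_F(t)\le\Lambda_F(0)+1\},
\]
each $w(\pi_i)$ exceeds $1/2$ and $p_F$ is bounded. By Lemma~\ref{lem:cover}, $K_F$ is compact. The minimum of $\Lambda_F$ on $K_F$ is zero for $F=F^*$. It is positive for $F\ne F^*$, since $y_m<\mu_F$. Let $\kappa$ be the smallest of these positive minima.

\emph{Step 3: the actual loss.} Choose the gates so that $c_{m\pi}=1$ for all $\pi$. For $i<m$, use Lemma~\ref{lem:select} to make $c_{i\pi_i}=M$ and all other $c_{i\pi}$ small. If they are small enough, then
\[
\bigl|\cL(W^F(t))-\Lambda_F(t)\bigr|<\tfrac12\min(1,\kappa)\qquad\text{for all $F$ and all }t\in K_F .
\]
By compactness, this persists on an open neighborhood of the chosen gates and labels.

For gates and labels in that neighborhood, let $t_F$ minimize $\cL(W^F(t))$ over $K_F$. Comparison with $t=0$ gives $\Lambda_F(t_F)<\Lambda_F(0)+1$, so $t_F$ is interior to $K_F$ in $\mathcal T$. The loss depends only on the projection of $t$ onto $\mathcal T$, so $W^F(t_F)$ is a local minimum with respect to all weights. Its loss exceeds $\kappa/2$ for $F\ne F^*$ and is less than $\kappa/2$ for $F=F^*$. The $2^N-1$ local minima with $F\ne F^*$ are therefore poor. \qed

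\subsection{Proof of Corollary~\ref{cor}}
(i) For such a sample $i$, the edges between its active units in layers $l-1$ and $l$ form an antichain of size $k_{l-1}k_l$ in $E_i$. If $i\in I$, Theorem~\ref{thm:count} gives $k_{l-1}k_l<|I|\le m$ for every $l$.

(ii) Let $W$ be a regular local minimum and $S=\{i:y_if_i\le1\}$. Near $W$, the squared hinge loss is at most $\frac12\sum_{i\in S}(f_i-y_i)^2$, with equality at $W$. So $W$ is a local minimum of this squared loss, and its unfitted samples are those with $y_if_i<1$. Apply Theorem~\ref{thm:count}, with $E_i=E$, to each of the finitely many nonempty sets $S$. \qed

\subsection{Proof of Theorem~\ref{thm:vector}}
Let $\xi$ be typical and $W$ a regular second-order point. All units are active. We now have $r_i=\nabla\ell_i(f_i)\in\R^{d_y}$ and $\beta_{iv}=\langle r_i,B_{iv}\rangle$, where $B_{iv}=\partial f_i/\partial a_{iv}$. Equation \eqref{eq:grad} is unchanged. Suppose that $I\ne\emptyset$, and let $Z_i^k$ be the set of units $v$ in layer $k$ with $\beta_{iv}=0$.

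\emph{Step 1.} We show that for $i\in I$ and $l\le k\le H$, the vectors $(B_{iv})_{v\in Z_i^k}$ are linearly independent and $\delta_i^k\ne0$. We use downward induction, starting from $\delta_i^{H+1}=r_i\ne0$.

A linear dependence would give a direction $\eta$ in the gates $(\xi_{iv})_{v\in Z_i^k}$ along which $f_i$ is constant and $D_\eta a_i^k\ne0$. This direction is flat. Along it, the gradient with respect to the weights leaving layer $k$ has derivative $\delta_i^{k+1}(D_\eta a_i^k)^T\ne0$, contrary to Lemma~\ref{lem:flat}. So the vectors are independent. They are orthogonal to $r_i\ne0$, so $|Z_i^k|<d_y\le d_k$, and hence $\delta_i^k\ne0$.

\emph{Step 2.} Let $Z=\bigcap_{i\in I}Z_i^l$ and $b=|Z|<d_y$. Consider the admissible directions $(\Delta,\eta)$ in which $\Delta$ changes the weights entering the units of layer $l$ outside $Z$, and $\eta$ changes the gates $\xi_{iv}$ with $i\in I$ and $v\in Z$. Since $d_l\ge d_y$, they form a space of dimension
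\[
(d_l-b)d_{l-1}+b|I|\ \ge\ \Bigl(1-\frac b{d_y}\Bigr)d_ld_{l-1}+b|I|\ \ge\ (d_y-b)m+b|I|\ \ge\ d_y|I| .
\]
The outputs are affine along these directions, because $\Delta$ and $\eta$ act on different units of one layer. The change of $(f_i)_{i\in I}$ is orthogonal to $(r_i)_{i\in I}\ne0$, since $\cL$ is stationary along admissible directions. So some nonzero $(\Delta,\eta)$ leaves all $f_i$ with $i\in I$ unchanged. By Step 1, $\Delta\ne0$.

For each $j\notin I$, add a change of the gates of sample $j$ in layer $l$ that keeps $a_j^l$ fixed to first order. This is possible because $\sigma(z_{jv})\ne0$. The resulting direction $\zeta$ is flat, by the computation in Step 1 of the proof of Lemma~\ref{lem:unused}. For $v$ in layer $l$ we have $D_\zeta\beta_{iv}=0$. Let $\Delta_v$ be the part of $\Delta$ entering $v$. Applying Lemma~\ref{lem:flat} to $\partial\cL/\partial\xi_{iv}=s_{iv}z_{iv}\beta_{iv}$ gives
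\begin{equation}\label{eq:vector}
\beta_{iv}\,\langle\Delta_v,a_i^{l-1}\rangle=0\qquad\text{for all $i$ and all $v$ in layer $l$}.
\end{equation}

\emph{Step 3.} Fix $(u,v)$ with $\Delta_{uv}\ne0$, so that $v\notin Z$. Define $\zeta'$ by changing the weights entering $v$ by $\Delta_v$, and changing each $\xi_{iv}$ so that $D_{\zeta'}a_{iv}=0$. By \eqref{eq:vector}, only gates with $\beta_{iv}=0$ are changed, so $\zeta'$ is admissible.

The loss depends on these parameters only through $(a_{iv})_i$, so $D_{\zeta'}^2\cL=\sum_i\beta_{iv}D_{\zeta'}^2a_{iv}$. Each term vanishes, since $a_{iv}$ is affine along $\zeta'$ unless $\beta_{iv}=0$. Thus $\zeta'$ is flat. Moreover $D_{\zeta'}\delta_i^l=0$, because the outputs are fixed to first order and $\xi_{iv}$ changes only when $\beta_{iv}=0$. Lemma~\ref{lem:flat} now gives
\[
0=D_{\zeta'}(a_{iu}\beta_{iu})=a_{iu}\Delta_{uv}\delta_{iv}\qquad\text{for all }i .
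\]
Hence $\beta_{iv}=0$ for all $i$, which contradicts $v\notin Z$. \qed

\section{Proof of Theorem~\ref{thm:linear}}

\subsection{Proof of Theorem~\ref{thm:linear}(i)}
Let $A$ be the set of edges entering a layer $l\le H$ with $d_{l-1}d_l=\omega$. Set all other weights to $1$. The outputs are then a linear function of the weights in $A$. This function has rank $m$ if the gates of each sample select a single path and these paths use distinct edges of $A$. Its minors are polynomials in $\xi$, so it has rank $m$ for almost every $\xi$. Thus zero loss is attained.

Suppose that for some data without zeros and some $m\le\omega$, a local minimum with positive loss exists for a set of $\xi$ of positive measure. Take the least such $m$. The set is semialgebraic, so it has interior points. Semialgebraic families admit semialgebraic selections, and semialgebraic functions are $C^1$ on a dense open set \citep[Chapters 6 and 7]{dries}. So there are an open box $\Omega$ and $C^1$ functions $W(\xi)$ and $\epsilon(\xi)>0$ on $\Omega$ such that $W(\xi)$ minimizes $\cL(\xi,\cdot)$ on the ball of radius $\epsilon(\xi)$ around it, with value $V(\xi)>0$. For each $\xi\in\Omega$,
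\begin{equation}\label{eq:envelope}
\nabla V(\xi)=\nabla_\xi\cL(\xi,W(\xi)),\qquad
\cL(\xi',W')\ge V(\xi')\ \text{ for all }(\xi',W')\text{ near }(\xi,W(\xi)).
\end{equation}
After shrinking $\Omega$, each $r_i$ and each vector $a_i^H$, evaluated at $(\xi,W(\xi))$, vanishes either everywhere or nowhere on $\Omega$.

\emph{Case I: some $r_j$ vanishes.} Then $m\ge2$, and by \eqref{eq:envelope}, $V$ does not depend on the gates of sample $j$. For $W'$ near $W(\xi)$, obtain $\xi'$ from $\xi$ by multiplying the input gates of sample $j$ by $y_j/f_j(\xi,W')$, which is close to $1$. Sample $j$ is fitted at $(\xi',W')$, so
\[
\tfrac12\sum_{i\ne j}\bigl(f_i(\xi,W')-y_i\bigr)^2=\cL(\xi',W')\ge V(\xi')=V(\xi).
\]
Thus $W(\xi)$ is a local minimum with positive loss for the other $m-1$ samples, for an open set of their gates. This contradicts the choice of $m$.

\emph{Case II: no $r_j$ vanishes, and some $a_i^H$ vanishes.} Let $\xi\in\Omega$ be typical, and let $k\ge1$ be the first layer with $a_i^k=0$. Since $a_i^{k-1}\ne0$, Lemma~\ref{lem:cancel} gives $\delta_i^k=0$. Hence $\beta_{iv}=0$ before layer $k$, and $a_{iv}=0$ from layer $k$ on. By \eqref{eq:grad}, \eqref{eq:envelope} and continuity, $V$ does not depend on the gates of sample $i$.

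Now fix any $\xi\in\Omega$ and $W=W(\xi)$. By \eqref{eq:envelope} and $r_i\ne0$, the output $f_i$ has a local extremum as a function of the gates of sample $i$. It is affine in each gate, hence harmonic, hence constant. Distinct paths give distinct monomials in \eqref{eq:paths}, so $w(\pi)=0$ for every path. In particular $V=\frac12\sum_jy_j^2$ throughout $\Omega$.

Choose a path with the fewest zero weights, and replace those weights by $t_1,\dots,t_b$. By minimality, every path whose product is now nonzero contains all $b$ of these edges. So $f_j=t_1\cdots t_b\,P_j$, where $P_j$ is a nonconstant polynomial in the gates of sample $j$. There are $\xi'$ arbitrarily close to $\xi$ with $\sum_jy_jP_j(\xi')\ne0$. For small $t_1,\dots,t_b$ of suitable signs, the loss at $\xi'$ is then below $\frac12\sum_jy_j^2$. This contradicts \eqref{eq:envelope}.

\emph{Case III: no $r_i$ and no $a_i^H$ vanishes.} Fix a typical $\xi\in\Omega$ and $W=W(\xi)$. All the vectors $a_i^k$ are nonzero. Applying Lemma~\ref{lem:cancel} backwards from the output shows that $\delta_i^k\ne0$ for all $k\ge1$, and that
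\begin{equation}\label{eq:iff}
a_{iv}=0\iff\delta_{iv}=0\qquad\text{for all $i$ and all hidden }v .
\end{equation}
Every point sufficiently close to $W$ with the same outputs is a local minimum at which all $a_i^H$ are nonzero. So \eqref{eq:iff} holds at every such point.

By Lemma~\ref{lem:unused}, some $(u,v)\in A$ satisfies $a_{iu}\delta_{iv}=0$ for all $i$. Since all $r_i$ are nonzero, changing $w_{uv}$ changes no output. Suppose that $a_{iu}\ne0$ for some $i$. Then $\delta_{iv}=0$, and a small change of $w_{uv}$ makes $a_{iv}\ne0$ while keeping $\delta_{iv}=0$. This contradicts \eqref{eq:iff}.

Hence $a_{iu}=0$ for all $i$. So $u$ is hidden, and its outgoing weights affect no output. Since $\delta_1^l\ne0$, a small change of these weights makes $\delta_{1u}\ne0$ while keeping $a_{1u}=0$. This again contradicts \eqref{eq:iff}. \qed

\subsection{Proof of Theorem~\ref{thm:linear}(ii)}
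We use the construction of Appendix~\ref{app:converse} with $\alpha=1$ and $F=\emptyset$, and find the point of lower loss in another way.

A function from $E$ to $\mathbb F_2$ whose sum along every path is zero is determined by its partial sums from the inputs to the $N$ hidden units. These partial sums do not depend on the route taken. So the paths span a space of dimension at least $|E|-N$ over $\mathbb F_2$. Since $H\ge2$ and all widths are at least $2$,
\[
|E|-N=\sum_{l=1}^Hd_l(d_{l-1}-1)+d_H>\max_l d_{l-1}d_l=\omega .
\]
Some path therefore lies outside the span of the $\omega$ covering paths. By duality, there are signs on the edges whose product is $+1$ along every $\pi_i$ and $-1$ along that path.

Apply these signs to positive weights that attain $\mu_\emptyset$. This gives weights $\widehat W$ with $\widehat w(\pi_i)=1$ for all $i<m$ and $\sum_\pi\widehat w(\pi)<\mu_\emptyset$. Take $y_m=\sum_\pi\widehat w(\pi)$, and choose $M$ and the other labels as in Step 2 of Appendix~\ref{app:converse}. The limiting loss has a positive minimum $\kappa$ on the compact set $K_\emptyset$, and its defining polynomial vanishes at $\widehat W$. As in Step 3 there, for an open set of gates and labels the actual loss has a local minimum with value above $\kappa/2$, while its value at $\widehat W$ is below $\kappa/2$. This open set contains labels that are all nonzero. \qed

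\section{Discussion of the edge width and of regularity}\label{app:discussion}

\emph{Computing $\omega$.} In a fully connected network, the edges of each layer form an antichain. Conversely, a uniformly random path contains each edge with probability at least $1/\max_ld_{l-1}d_l$, and it meets an antichain at most once. Hence $\omega=\max_ld_{l-1}d_l$.

If all widths are $n$ and we add the $nH+1$ biases, the edges leaving input units form an antichain of size $n^2+nH+1$. No antichain is larger, since at most $n^2$ of its edges are not biases. If every layer is connected to all earlier layers, the edges from layers $0,\dots,k$ to layers $k+1,\dots,H$ form an antichain of size $n^2(k+1)(H-k)$. Maximizing over $k$ gives the last row of the table.

\emph{Regularity is needed.} Let $0<\alpha<1$, $m=1$, $x=1$, $y=-1$ and $(d_0,d_1,d_2)=(1,1,2)$. Take the first weight to be $0$, the second-layer weights to be $(1,-1)$, and the output weights to be $(1,1)$. If $a$ is the activation of the first hidden unit, the output without noise is $\sigma(a)+\sigma(-a)=(1-\alpha)|a|$. It stays nonnegative under all small changes of the weights and gates. For every $\xi$ near $1$, this point is therefore a local minimum with loss $1/2$, although zero loss is attainable and $m<\omega$. So the word ``regular'' cannot be removed from the statement about local minima in Theorem~\ref{thm:main}(i).

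\end{document}
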